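\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varphi}
\newcommand{\prox}{\mathrm{prox}_{\lambda\varphi}}
\newcommand{\Fnor}{F^{\lambda}_{\mathrm{nor}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp {\L}ojasiewicz rates for a linesearch-type\\ normal map-based semismooth Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine worst-case rates for the linesearch normal map-based semismooth Newton method of [Zeng, Ouyang, and Milzarek, arXiv:2602.13000], whose globalization depends on two exponents $p,q>0$. We assume a Lipschitz gradient and a {\L}ojasiewicz inequality with exponent $\theta\in[\frac12,1)$. For arbitrary Hessian approximations, we improve the known rates. The new bounds on the objective gap and the best residual are attained on convex problems, including their logarithmic factors. We also obtain the exact rate of the iterates under an explicit restriction on $(\theta,p,q)$. For $\theta=\frac12$, the worst-case residual is of order $k^{-1-1/q}\ln^{-2}k$, and this rate occurs for a strongly convex quadratic in the plane. We then consider exact Hessians, local minimizers with $\theta=\frac12$, and $q\le\frac13$. Under local smoothness assumptions, and with a small initial merit parameter if the nonsmooth term is active, linear convergence is guaranteed for all inner tolerances if and only if $q\le p/(1+p)$. Above this threshold we identify the worst-case exponent. With accurate inner solves, the method then converges sublinearly from an open set of initial points on a quartic polynomial satisfying the Polyak--{\L}ojasiewicz inequality.
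\end{abstract}

\section{Introduction}

This paper concerns the speed of a second-order method for the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}~\psi(x):=f(x)+\vp(x),
\end{equation}
with $f$ continuously differentiable and $\vp$ convex, lower semicontinuous, and proper. For fixed $\lambda>0$, the stationary points of \eqref{eq:prob} are the images under the proximity operator $\prox$ of the zeros of Robinson's normal map \cite{Rob92},
\[
\Fnor(z):=\nabla f(\prox(z))+\lambda^{-1}(z-\prox(z)).
\]

Pieper \cite{Pie15} combined semismooth Newton steps for $\Fnor(z)=0$ with a trust region mechanism. Ouyang and Milzarek \cite{OM25} developed a convergence theory based on the merit function
\[
H(\tau,z):=\psi(\prox(z))+\frac{\tau\lambda}{2}\|\Fnor(z)\|^2 .
\]
Zeng, Ouyang, and Milzarek \cite{ZOM26} then designed a linesearch method, called LSSSN, which needs neither the Lipschitz constant of $\nabla f$ nor bounded Hessian approximations. Two of its thresholds are allowed to vanish, so that Newton steps are eventually accepted at regular solutions. One appears in a gradient-related test and has an exponent $q$. The other appears in the Armijo condition and has an exponent $p$. A related test is used in the MINRES method of \cite{ZLOM26}.

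For descent methods with fixed thresholds, the consequences of a {\L}ojasiewicz inequality with exponent $\theta$ are classical \cite{AB09,FGP15}. The objective gap decays linearly if $\theta=\frac12$ and as $O(k^{-1/(2\theta-1)})$ if $\theta>\frac12$. Several Newton-type methods share these rates, see, e.g., \cite{STP17,PT26}. For LSSSN, the only rates we know of are those of \cite[Theorem 3.8]{ZOM26}. For $\theta\ge\frac12$, they read
\begin{equation}\label{eq:old}
\|\Fnor(z_k)\|=O\Big(k^{-\frac{1-\theta}{(2+2q)\theta-1}}\Big),\qquad
\|z_k-\bar z\|=O\Big(k^{-\frac{(1-\theta)^2}{(1+p)\theta((2+2q)\theta-1)}}\Big).
\end{equation}
These bounds are sublinear even for $\theta=\frac12$. The loss is attributed to the adaptive globalization in \cite[Remark 3.9]{ZOM26}, but no lower bound is given there.

Two lines of work are close to our constructions. Cartis, Gould, and Toint \cite{CGT10} prove that complexity bounds are sharp by prescribing a slow run and fitting a function to it. Leconte and Orban \cite{LO24} extend this technique to trust region methods with unbounded Hessian approximations. Those examples concern general nonconvex functions. Rebjock and Boumal \cite{RB23a,RB23b} study second-order methods near non-isolated minimizers. They show that small Hessian eigenvalues can make exact steps very long, and that truncating the conjugate gradient (CG) method prevents this. Long Newton steps of this kind drive our quartic example.

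\subsection{Motivation and Contribution}

We ask how much of the loss in \eqref{eq:old} belongs to the algorithm, and whether exact Hessians remove it. The answers involve the quantities
\begin{equation}\label{eq:defs}
\begin{gathered}
K_k:=k\ln^2(k+1),\qquad R_k:=(kK_k^q)^{-\frac1{(2+q)\theta-1}},\qquad U_k:=K_kR_k^\theta,\\
\kappa:=\frac{q(1+p)-p}{1+2p},\qquad r:=q-\max\{\kappa,0\}=\min\Big\{q,\frac{p(1+q)}{1+2p}\Big\}.
\end{gathered}
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item Under the assumptions used for \eqref{eq:old}, the objective gap is $O(R_k)$ and the best residual among the first $k$ iterates is $O(R_k^\theta)$. If $\theta(1+r)<1$, the points $x_k=\prox(z_k)$ converge at the rate $O(R_k^{1-\theta}U_k^{-r})$ (Theorem~\ref{thm:upper}).
\item All three bounds are attained on convex problems with bounded, positive definite Hessian approximations, whatever the parameters of the algorithm (Theorem~\ref{thm:lower}). The first two examples allow any superlinear CG tolerance, and the third needs a tolerance of order $1+q$. The first two bounds are also attained with exact Hessians of a convex function that is $C^2$ away from its minimizer (Corollary~\ref{cor:exact}).
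\item Let $q\le\frac13$, and consider exact Hessians at a locally smooth minimizer with $\theta=\frac12$, in the sense of Assumption~\ref{ass:smooth}. Convergence is linear if $q\le p/(1+p)$. Otherwise the residual is $O(k^{-1-1/\kappa})$ (Theorem~\ref{thm:smooth}). This exponent is optimal: with accurate CG solves, every larger exponent occurs on a quartic polynomial from an open set of initial points (Theorem~\ref{thm:quartic}).
\end{itemize}
The choice $p=q=0.2$ used in \cite{ZOM26} lies on the sublinear side of the threshold. Table~\ref{tab} compares the rates.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Quantity & Bound in \cite{ZOM26} & Sharp exponent & For $p=q=0.2$\\
\midrule
Residual & $\frac1{2q}$ & $1+\frac1q$ & $\frac52\to6$\\[1ex]
Iterates (if $r<1$) & $\frac1{2q(1+p)}$ & $1+\frac{1-r}q$ & $\frac{25}{12}\to\frac{36}7$\\[1ex]
Residual (Assumption~\ref{ass:smooth}, $\frac p{1+p}<q\le\frac13$) & $\frac1{2q}$ & $1+\frac1\kappa$ & $\frac52\to36$\\
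\bottomrule
\end{tabular}
\caption{Exponents $s$ of the decay $k^{-s}$ at a local minimizer with $\theta=\frac12$, up to logarithms.}
\label{tab}
\end{table}

\subsection{Notation}
Norms are Euclidean for vectors and spectral for matrices. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, may depend on the problem and on the parameters of the algorithm. They never depend on the iteration or on the trial stepsize. The coordinate vectors are denoted by $\mathbf e_i$.

\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithm and gives two stepsize estimates. Sections~\ref{sec:upper} and \ref{sec:lower} contain the general upper and lower bounds. Section~\ref{sec:smooth} treats exact Hessians on locally smooth problems, and Section~\ref{sec:end} lists the cases that remain open.

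\section{Algorithm Framework}\label{sec:alg}

\subsection{Semismooth Newton Step and Linesearch}

LSSSN has parameters $\lambda,\bar L,\eta,\tau_0,p,q>0$ and $\sigma,\rho,\gamma,\nu\in(0,1)$, which are arbitrary but fixed throughout. We abbreviate
\[
x_k:=\prox(z_k),\qquad F_k:=\Fnor(z_k),\qquad \chi_k:=\|F_k\|,\qquad \omega_k:=K_k\chi_k .
\]

\medskip
\noindent\textbf{Algorithm 1} (LSSSN, \cite{ZOM26}). Given $z_1$, repeat for $k=1,2,\dots$ while $F_k\ne0$:
\begin{enumerate}
\item Choose a symmetric matrix $B_k$ and an element $D_k$ of the Clarke Jacobian of $\prox$ at $z_k$. Set $M_k:=B_kD_k+(I-D_k)/\lambda$.
\item Run CG from zero on $D_kM_kh=-D_kF_k$. Let $h_k$ be the first CG iterate whose residual has norm at most $\epsilon_k$. If non-positive curvature is met earlier, let $h_k$ be the current CG iterate, or $-D_kF_k$ if this happens in the first CG step.
\item Set $e_k:=h_k/\lambda-M_kh_k$. Replace $e_k$ by $0$ unless it passes the gradient-related test
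\begin{equation}\label{eq:test}
\min\{\eta,\omega_k^q\}\,\|e_k\|\le\chi_k .
\end{equation}
\item With $s_k(\alpha):=\alpha\lambda(-F_k+\alpha e_k)$, let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
H(\tau(\alpha),z_k+s_k(\alpha))-H(\tau(\alpha),z_k)\le-\frac{\sigma\lambda\tau(\alpha)\alpha}2\chi_k^2-\frac{\nu(\alpha)}{\lambda\alpha}V_\alpha^2 .
\end{equation}
\item Set $z_{k+1}:=z_k+s_k(\alpha_k)$, $\tau_k:=\tau(\alpha_k)$, and $\nu_k:=\nu(\alpha_k)$.
\end{enumerate}
Here $x(\alpha):=\prox(z_k+s_k(\alpha))$, $V_\alpha:=\|x(\alpha)-x_k\|$, and
\begin{gather*}
\nu(\alpha):=\min\{\nu,(K_kV_\alpha)^{2p}\},\qquad
\tau(\alpha):=\min\Big\{\tau_{k-1},\frac{2\gamma(1-\nu(\alpha))}{\lambda^2L(\alpha)^2+2}\Big\},\\
L(\alpha):=\max\Big\{\frac{2[f(x(\alpha))-f(x_k)-\ip{\nabla f(x_k)}{x(\alpha)-x_k}]}{V_\alpha^2},\ \frac{\|\nabla f(x(\alpha))-\nabla f(x_k)\|}{V_\alpha}\Big\},
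\end{gather*}
with $L(\alpha):=\bar L$ if $V_\alpha=0$. The formula for $\nu(\alpha)$ is condition (B.3) of \cite{ZOM26}, evaluated at the trial step. We start the counter at $k=1$, because both thresholds would be zero at $k=0$.

\begin{assumption}\label{ass:basic}
As in \cite{ZOM26}, we assume throughout:
\begin{itemize}
\item[\rm(A.1)] $\nabla f$ is $L$-Lipschitz on the domain of $\vp$.
\item[\rm(A.2)] $\inf\psi>-\infty$.
\end{itemize}
\end{assumption}

By (A.1), there is $\tau_{\min}>0$ with $\tau_{\min}\le\tau(\alpha)<1$ for all trial steps. We will use the standard facts $0\preceq D_k\preceq I$ and $F_k\in\partial\psi(x_k)$, and the continuity of $\psi\circ\prox$. Every CG iterate $h$ lies in the corresponding Krylov space and satisfies
\begin{equation}\label{eq:cg}
\ip h{D_kM_kh}=-\ip{D_kF_k}h\ge0,
\end{equation}
see \cite[Chapter 5]{NW06}.

In our examples $\vp$ vanishes near $z_k$, so $x_k=z_k$, $D_k=I$, and $F_k=\nabla f(z_k)$. If, in addition, $B_kh_k=-F_k$ and \eqref{eq:test} is passed, then $e_k=h_k/\lambda+F_k$ and
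\begin{equation}\label{eq:path}
s_k(\alpha)=-\alpha\lambda(1-\alpha)F_k+\alpha^2h_k,\qquad \|s_k(\alpha)\|\ge\alpha^2\|h_k\|.
\end{equation}
The inequality follows from \eqref{eq:cg}.

\subsection{Stepsize Estimates}

The analysis in \cite{ZOM26} uses the bound $\alpha_k\gtrsim\min\{1,\omega_k^{2q}\}$. Our first lemma halves the exponent. Its proof follows the descent computation of \cite[Lemma 4.3]{OM25}.

\begin{lemma}\label{lem:step}
It holds that $\alpha_k\gtrsim\min\{1,\omega_k^q\}$.
\end{lemma}
\begin{proof}
We drop the index $k$ and consider $\alpha\le1$ with $\alpha\|e\|\le\chi$. Put $s=s(\alpha)$, $\tau=\tau(\alpha)$, $y=x(\alpha)-x$, and $G=\nabla f(x(\alpha))-\nabla f(x)$. Firm nonexpansiveness gives $\|y\|^2\le\ip sy$, so $\|y\|\le\|s\|\le2\alpha\lambda\chi$. Since $(z+s-x(\alpha))/\lambda\in\partial\vp(x(\alpha))$, we have $\psi(x(\alpha))-\psi(x)\le\ip Fy+C\alpha^2\chi^2$. Also, $\Fnor(z+s)=F+G+(s-y)/\lambda$. Hence
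\[
H(\tau,z+s)-H(\tau,z)\le(1-\tau)\ip Fy+\tau\lambda\ip FG+\tau\ip Fs+C\alpha^2\chi^2 .
\]
We insert $F=\alpha e-s/(\alpha\lambda)$ in the first term and use $2\ip FG\le\alpha\chi^2+L(\alpha)^2\|y\|^2/\alpha$ in the second. The right-hand side is then at most
\[
-\frac{\tau\lambda\alpha}2\chi^2-\Big[1-\tau\Big(1+\frac{\lambda^2L(\alpha)^2}2\Big)\Big]\frac{\|y\|^2}{\lambda\alpha}+C\alpha^2\chi(\chi+\|e\|).
\]
The bracket is at least $\nu(\alpha)$. Thus \eqref{eq:armijo} holds whenever $\alpha(\chi+\|e\|)\le c\chi$, and \eqref{eq:test} gives the claim.
\end{proof}

The next lemma locates the stepsize at which the last term of \eqref{eq:armijo} blocks a direction of length $T\chi_k$.

\begin{lemma}\label{lem:nu}
Let $\omega_k\le1$ and $T\ge1$, and set $\bar\alpha:=(T^{1+p}\omega_k^p)^{-1/(1+2p)}$.
\begin{itemize}
\item[\rm(i)] If $V_\alpha\lesssim(\alpha+\alpha^2T)\chi_k$ and $\alpha\le t\min\{1,\bar\alpha\}$ with $t\in(0,1]$, then $\nu(\alpha)V_\alpha^2\lesssim t^{2p}\alpha^2\chi_k^2$.
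\item[\rm(ii)] If $V_\alpha\gtrsim\alpha^2T\chi_k$ and $\nu(\alpha)V_\alpha^2\lesssim\alpha^2\chi_k^2$, then $\alpha\lesssim\bar\alpha$.
\end{itemize}
Moreover, $T\asymp\omega_k^{-q}$ implies $\bar\alpha\asymp\omega_k^\kappa$.
\end{lemma}
\begin{proof}
We have $\sqrt{\nu(\alpha)}V_\alpha=\min\{\sqrt\nu V_\alpha,K_k^pV_\alpha^{1+p}\}$ and
\[
K_k^p(\alpha\chi_k)^{1+p}=\alpha\chi_k(\alpha\omega_k)^p,\qquad
K_k^p(\alpha^2T\chi_k)^{1+p}=\alpha\chi_k(\alpha/\bar\alpha)^{1+2p}.
\]
This proves (i). In (ii), it gives $\alpha\lesssim\max\{1/T,\bar\alpha\}=\bar\alpha$. The last claim is the definition of $\kappa$.
\end{proof}

\section{Convergence Analysis}\label{sec:upper}

The function $\psi$ has the {\L}ojasiewicz property at $\bar x$ with exponent $\theta$ if
\[
(\psi(x)-\psi(\bar x))^\theta\lesssim\mathrm{dist}(0,\partial\psi(x))
\]
for all $x$ near $\bar x$ at which $\psi(x)-\psi(\bar x)$ is positive and small. The exponent can always be increased, and we take $\theta\in[\frac12,1)$. We rely on the following result.

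\begin{thm}[{\cite[Theorems 3.3 and 3.7]{ZOM26}}]\label{thm:zom}
Let Algorithm 1 generate an infinite sequence with an accumulation point $\bar z$, and let $\psi$ have the {\L}ojasiewicz property at $\bar x:=\prox(\bar z)$. Then $z_k\to\bar z$ and $\Fnor(\bar z)=0$.
\end{thm}

In this situation, set $\Delta_k:=H(\tau_k,z_k)-\psi(\bar x)$. Since $\{\tau_k\}$ is non-increasing, \eqref{eq:armijo} shows that $\Delta_k$ decreases strictly to $0$. Together with the {\L}ojasiewicz inequality, we obtain for large $k$
\begin{equation}\label{eq:basic}
\Delta_k-\Delta_{k+1}\gtrsim\alpha_k\chi_k^2+\frac{\nu_k}{\alpha_k}\|x_{k+1}-x_k\|^2,\qquad \Delta_k^\theta\lesssim\chi_k .
\end{equation}
The sequences in \eqref{eq:defs} satisfy
\begin{equation}\label{eq:RU}
kR_k^{2\theta-1}U_k^q=1,\qquad \ln(R_k/R_{k+1})\asymp1/k,\qquad U_k\to0 .
\end{equation}
Indeed, $U_k$ equals $k^{-(1-\theta)/((2+q)\theta-1)}$ times a power of $\ln(k+1)$.

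\begin{lemma}\label{lem:rec}
In the setting of Theorem~\ref{thm:zom}, suppose that $\alpha_k\gtrsim\min\{1,\omega_k^\varrho\}$ for some $\varrho>0$ and all large $k$. Then $\Delta_k=O\big((kK_k^\varrho)^{-1/((2+\varrho)\theta-1)}\big)$.
\end{lemma}
\begin{proof}
In this proof, define $R_k$ and $U_k$ with $\varrho$ in place of $q$. Let $A\ge1$, and suppose that $\Delta_k\le AR_k$ but $\Delta_{k+1}>AR_{k+1}$. Then $\chi_k\gtrsim(AR_k)^\theta$. By \eqref{eq:basic}, \eqref{eq:RU}, and $2\theta\ge1$,
\[
\frac{AR_k}k\gtrsim\Delta_k-\Delta_{k+1}\gtrsim\min\{1,(A^\theta U_k)^\varrho\}(AR_k)^{2\theta}\ge\min\{U_k^{-\varrho},A^{\theta\varrho}\}\frac{AR_k}k .
\]
The constants do not depend on $A$. So this is impossible for $k\ge k_0$ and $A\ge A_0$, with suitable $k_0$ and $A_0$. Choose $A\ge A_0$ with $\Delta_{k_0}\le AR_{k_0}$ and use induction.
\end{proof}

\begin{thm}\label{thm:upper}
In the setting of Theorem~\ref{thm:zom}, with exponent $\theta\in[\frac12,1)$, the following holds for all symmetric matrices $B_k$ and all tolerances $\epsilon_k\ge0$.
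\begin{itemize}
\item[\rm(i)] $\psi(x_k)-\psi(\bar x)\le\Delta_k=O(R_k)$ and $\min_{i\le k}\chi_i=O(R_k^\theta)$.
\item[\rm(ii)] If $\theta(1+r)<1$, then $\|x_k-\bar x\|=O(R_k^{1-\theta}U_k^{-r})$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Lemmas~\ref{lem:step} and \ref{lem:rec} give $\Delta_k=O(R_k)$. Let $k$ be large and $\chi_*:=\min_{k\le i\le2k}\chi_i$. If $\chi_*\ge R_k^\theta$, then $\alpha_i\gtrsim U_k^q$ for $k\le i\le2k$, and summing \eqref{eq:basic} gives $kU_k^q\chi_*^2\lesssim R_k$. By \eqref{eq:RU}, we have $\chi_*\lesssim R_k^\theta\asymp R_{2k}^\theta$ in all cases.

(ii) Put $\ell_k:=\|x_{k+1}-x_k\|$, $\delta_k:=\Delta_k-\Delta_{k+1}$, and $w:=\min\{1,\omega_k\}$. We claim that
\begin{equation}\label{eq:length}
\ell_k\lesssim w^{-r}\delta_k/\chi_k .
\end{equation}
By \eqref{eq:basic}, this holds if $\ell_k\lesssim\alpha_k\chi_kw^{-r}$. The test \eqref{eq:test} gives $\ell_k\lesssim\alpha_k\chi_k(1+\alpha_kw^{-q})$, which settles the case $\alpha_k\le w^{q-r}$. In particular, it settles the case $\kappa\le0$, where $r=q$.

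It remains to consider $\kappa>0$, $\alpha_k>w^\kappa$, and $\ell_k>\alpha_k\chi_kw^{-r}$. Then $K_k\ell_k\ge w^{1+\kappa-r}$. Since $p(1+\kappa-r)=r$, we get $\sqrt{\nu_k}\gtrsim w^r$. The AM--GM inequality in \eqref{eq:basic} yields $\delta_k\gtrsim\sqrt{\nu_k}\chi_k\ell_k$, and \eqref{eq:length} follows.

For $\beta\in(0,1)$, comparison with an integral gives $\sum_{i\ge k}\delta_i\Delta_i^{-\beta}\le\Delta_k^{1-\beta}/(1-\beta)$. Therefore,
\[
\sum_{i\ge k}\ell_i\lesssim\sum_{i\ge k}\delta_i\big(\Delta_i^{-\theta}+K_k^{-r}\Delta_i^{-\theta(1+r)}\big)\lesssim R_k^{1-\theta}+K_k^{-r}R_k^{1-\theta(1+r)}\lesssim R_k^{1-\theta}U_k^{-r}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:min}
If $\bar x$ is a local minimizer, then $\chi_k^2\lesssim\Delta_k$. Since $z_k=x_k-\lambda\nabla f(x_k)+\lambda F_k$, part (ii) then holds for $\|z_k-\bar z\|$ as well. For $\theta=\frac12$, the last residual also satisfies $\chi_k=O(k^{-1-1/q}\ln^{-2}k)$. Without minimality, the estimate $\alpha_k\chi_k^2\lesssim R_k$ gives $\chi_k\lesssim R_k^{1/2}+k^{1/(2+q)}R_k^\theta$, which is still faster than \eqref{eq:old}.
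\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

From now on, points of $\R^3$ have coordinates $(u,y,v)$. In the lower bounds, a function $\mathcal E$ is given, and the CG tolerances are arbitrary subject to $\epsilon_k\le\mathcal E(\chi_k)$.

Fix $\theta\in[\frac12,1)$, put $m:=1/(1-\theta)\ge2$, and consider
\begin{equation}\label{eq:convex}
f(u,y,v):=\frac1{8\lambda}\Big(\frac{|u|^m}m+y^2\Big),\qquad \vp:=\text{indicator function of }[-1,1]^2\times\R .
\end{equation}
This problem is convex and satisfies Assumption~\ref{ass:basic}. It has the {\L}ojasiewicz property with exponent $\theta$ at each minimizer, and its optimal value is $0$.

\begin{thm}\label{thm:lower}
Consider Algorithm 1 on problem \eqref{eq:convex}.
\begin{itemize}
\item[\rm(i)] Let $\mathcal E(t)=o(t)$ as $t\downarrow0$. There are $z_1$ and positive definite matrices $B_k$, with bounded norms and condition numbers, such that $z_k\to0$ and
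\begin{equation}\label{eq:attained}
\psi(x_k)\asymp R_k,\qquad \chi_k\asymp R_k^\theta .
\end{equation}
\item[\rm(ii)] Let $\mathcal E(t)=O(t^{1+q})$ as $t\downarrow0$. There are $z_1$ and bounded positive definite matrices $B_k$ such that \eqref{eq:attained} holds, $x_k$ converges to a minimizer $\bar x$, and $\|x_k-\bar x\|\asymp R_k^{1-\theta}U_k^{-r}$.
\end{itemize}
\end{thm}

The run in (i) stays in the plane $v=0$, so the variable $v$ can be dropped there. For $\theta=\frac12$, the function $f$ is then a strongly convex quadratic.

The proof uses directions along which $f$ decreases but $H$ increases. When such a direction is long, backtracking must damp it strongly, and this also damps the first-order part of the step. We first show that CG can be made to return the directions we need.

\begin{lemma}\label{lem:realize}
Let $\vp$ vanish near $z_k$, and let $h=-aF_k+T\chi_k\mathbf n$ with $a,T>0$ and a unit vector $\mathbf n\perp F_k$. Suppose $\epsilon_k<\chi_k\min\{1,a/(2T)\}$. Then there is $B_k\succ0$ with $\|B_k\|\le2/a+a/T^2$ such that $h_k=h$ and $B_kh_k=-F_k$. Its condition number depends only on $a/T$, and does so continuously.
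\end{lemma}
\begin{proof}
In the orthonormal basis $(-F_k/\chi_k,\mathbf n)$, take
\[
B_k=\begin{pmatrix}2/a&-1/T\\-1/T&a/T^2\end{pmatrix},
\]
and let $B_k=(2/a)I$ on the orthogonal complement. Then $B_k\succ0$ and $B_kh=-F_k$. The residual after one CG step has norm $a\chi_k/(2T)$, and the second step solves the system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We fix, in this order, a small $\delta$, a small $\vartheta$, a large $\Lambda$, a small $\varepsilon$, and a small $u_1$, all positive. In Steps 1--4, implied constants do not depend on $\Lambda$, $\varepsilon$, $u_1$, or $j$.

\smallskip
\emph{Step 1: Reference points.} We may assume $(m-1)(2u_1)^{m-2}\le1$. Define
\[
t_j:=u_j^{m-1},\qquad u_{j+1}:=u_j-t_j/2,\qquad P_j:=(u_j,t_j/2).
\]
Then $u_j\downarrow0$, and Bernoulli's inequality gives $t_j/2\le t_{j+1}\le t_j$. Let $\mathcal N_j$ be the set of points $(u,y,v)$ with $\|(u,y)-P_j\|\le\delta t_j$. At such a point, write $g=(g_u,g_y,0)$ for the gradient of $f$, and set $\chi=\|g\|$ and $\mathbf n=(-g_y,g_u,0)/\chi$. On $\mathcal N_j$ we have
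\begin{equation}\label{eq:Nj}
8\lambda g=t_j[(1,1,0)+O(\delta)],\qquad f\asymp u_j^m,\qquad
\ip{\nabla^2f\,g}{\mathbf n}=\frac{2-(m-1)u^{m-2}}{8\lambda}\,\frac{g_ug_y}\chi\gtrsim\chi .
\end{equation}

\emph{Step 2: Schedule.} Let $N_j:=\min\{k:\varepsilon R_k\le u_j^m\}$, $n_j:=N_{j+1}-N_j$, and $W_j:=U_{N_j}$. As $u_1\to0$, we have $N_1\to\infty$ and $\sup_jW_j\to0$. Since $u_j^m\asymp\varepsilon R_{N_j}$ and $(m-2)/m=2\theta-1$, \eqref{eq:RU} gives $N_ju_j^{m-2}\asymp\varepsilon^{2\theta-1}W_j^{-q}$. This is large, uniformly in $j$, when $u_1$ is small. Hence
\[
\ln\frac{N_{j+1}}{N_j}\asymp\ln\frac{R_{N_j}}{R_{N_{j+1}}}=m\ln\frac{u_j}{u_{j+1}}+O\Big(\frac1{N_j}\Big)\asymp u_j^{m-2}\le1,
\]
and therefore
\begin{equation}\label{eq:nj}
N_{j+1}\asymp N_j,\qquad n_j\asymp N_ju_j^{m-2}\asymp\varepsilon^{2\theta-1}W_j^{-q}.
\end{equation}

Cycle $j$ consists of the $n_j$ iterations $k$ with $N_j\le k+N_1-1<N_{j+1}$. We take $z_1=(P_1,0)$. We will arrange that cycle $j$ starts with $(u,y)=P_j$, makes $n_j-1$ slow steps inside $\mathcal N_j$, and ends with a step to $P_{j+1}$.

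If $k$ belongs to cycle $j$ and $z_k\in\mathcal N_j$, then $\chi_k\asymp t_j\asymp(\varepsilon R_{N_j})^\theta$. Thus
\[
\omega_k\lesssim\varepsilon^\theta W_j,\qquad n_j\omega_k^q\lesssim\varepsilon^{(2+q)\theta-1},\qquad n_j\chi_k\lesssim W_j .
\]
All directions below come from Lemma~\ref{lem:realize} and satisfy $\|h_k\|\le2\Lambda n_j\chi_k$. By the second estimate, they pass \eqref{eq:test} once $\varepsilon$ is small. By the third, all trial points lie in the interior of the domain of $\vp$ once $u_1$ is small.

\smallskip
\emph{Step 3: Slow steps.} Take $h_k=T(-\vartheta g+\chi\mathbf n)$ with $T=\Lambda n_j$. Lemma~\ref{lem:realize} applies with $a/T=\vartheta$, because $\mathcal E(t)=o(t)$. In the interior of the domain, $H(\tau,\cdot)=f+\frac{\tau\lambda}2\|\nabla f\|^2$ is convex, with gradient $g+\tau\lambda\nabla^2f\,g$. By \eqref{eq:Nj}, for small $\vartheta$ and all $\tau\in[\tau_{\min},1]$,
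\[
\ip{\nabla_zH(\tau,z_k)}{h_k}\ge(c\tau_{\min}-C\vartheta)T\chi^2\gtrsim T\chi^2 .
\]
Convexity and \eqref{eq:path} now give
\[
H(\tau,z_k+s_k(\alpha))-H(\tau,z_k)\ge(c\alpha^2T-C\alpha)\chi^2 .
\]
The accepted stepsize therefore satisfies $\alpha_k\lesssim1/T$, and $\|s_k(\alpha_k)\|\lesssim t_j/(\Lambda n_j)$. For large $\Lambda$, the slow steps of one cycle have total length at most $\delta t_j/2$. By induction, they remain in $\mathcal N_j$.

\smallskip
\emph{Step 4: The last step of a cycle.} At $z_k=(u,y,v)\in\mathcal N_j$, take $h_k=h^\circ$, where
\[
h^\circ:=(P_{j+1}-(u,y),0)=-\frac{t_j}2\big[(1,\,1-t_{j+1}/t_j,\,0)+O(\delta)\big].
\]
Since $0\le1-t_{j+1}/t_j\le\frac12$, the angle between $h^\circ$ and $-g$ stays in a compact subset of $(0,\frac\pi2)$. Lemma~\ref{lem:realize} thus applies with $a\asymp T\asymp1$. We have
\[
f(P_j,v)-f(P_{j+1},v)\ge\frac{t_{j+1}t_j}{16\lambda}\ge\frac{t_j^2}{32\lambda}=(1+O(\delta))\lambda\chi^2,
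\]
and $\|\nabla f\|$ is smaller at $(P_{j+1},v)$ than at $(P_j,v)$. Replacing $(P_j,v)$ by $z_k$ changes $H$ by $O(\delta\chi^2)$. For small $\delta$ and all $\tau\in(0,1)$, it follows that
\begin{equation}\label{eq:reset}
H(\tau,z_k+h^\circ)-H(\tau,z_k)\le-\tfrac34\lambda\chi^2 .
\end{equation}
The term $\nu(1)V_1^2\lesssim\omega_k^{2p}\chi^2$ is negligible for small $u_1$. Hence $\alpha_k=1$, and the next cycle starts at $P_{j+1}$.

\smallskip
Now all five constants are fixed, and implied constants may depend on them. In cycle $j$, we have $k\asymp N_j$, so \eqref{eq:Nj} yields \eqref{eq:attained}. In all steps $a\asymp T\gtrsim1$, so the norms and condition numbers of $B_k$ are bounded. This proves (i).

\smallskip
\emph{Step 5: Drift along the solution set.} For (ii), we modify the cycles with large $j$ so that $v$ increases by an amount $\asymp t_jW_j^{-r}$ in cycle $j$. Note that $H$ does not depend on $v$, that $\omega_k\asymp W_j$, and that $n_j\asymp\omega_k^{-q}$. The new directions have $a\asymp1$ and $T\asymp n_j$. Lemma~\ref{lem:realize} applies to them for large $j$, since $\chi_k/n_j\asymp K_k^q\chi_k^{1+q}$, and it produces bounded matrices. Let $c_1>0$ be small.

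Suppose $\kappa\le0$. In the last step of the cycle, use $h_k=h^\circ+c_1n_j\chi\mathbf e_3$. The decrease \eqref{eq:reset} is unchanged, and for large $j$,
\[
\nu(1)V_1^2\le K_k^{2p}\|h_k\|^{2+2p}\lesssim c_1^{2+2p}\omega_k^{-2(1+2p)\kappa}\chi^2\le c_1^{2+2p}\chi^2 .
\]
For small $c_1$, the unit step is accepted. It increases $v$ by $\asymp t_jW_j^{-q}=t_jW_j^{-r}$.

Suppose $\kappa>0$. Replace $\lceil c_1W_j^{-\kappa}\rceil$ of the slow steps by steps with $h_k=-\lambda g+n_j\chi\mathbf e_3$. This is possible because $\kappa<q$. For these steps,
\[
s_k(\alpha)=-\alpha\lambda g+\alpha^2n_j\chi\mathbf e_3 .
\]
We have $0\preceq\lambda\nabla^2f\preceq\frac14I$ along the step. So $f$ decreases by at least $\frac78\alpha\lambda\chi^2$, and $\|\nabla f\|$ does not increase. By convexity, $H$ decreases by at most $C\alpha\chi^2$. Consequently, \eqref{eq:armijo} holds if $\nu(\alpha)V_\alpha^2\le c\alpha^2\chi^2$ and fails if $\nu(\alpha)V_\alpha^2\ge C\alpha^2\chi^2$. Lemma~\ref{lem:nu} with $T=n_j$ gives $\alpha_k\asymp W_j^\kappa$. Together, the new steps move $(u,y)$ by $O((c_1+W_j^\kappa)t_j)\le\delta t_j/2$, so the iterates stay in $\mathcal N_j$. They increase $v$ by $\asymp W_j^{-\kappa}\,W_j^{2\kappa-q}\,t_j=t_jW_j^{-r}$.

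Finally, \eqref{eq:nj} gives $t_j\asymp u_jn_j/N_j$, and $u_j\asymp R_{N_j}^{1-\theta}$. Hence
\[
t_jW_j^{-r}\asymp\sum_{N_j\le i<N_{j+1}}\frac{R_i^{1-\theta}U_i^{-r}}i .
\]
Up to a power of $\ln(i+1)$, the numerator is $i^{-b}$ with $b=\frac{(1-\theta)(1+q-r)}{(2+q)\theta-1}>0$. The series therefore converges, and its tail from $k$ on is $\asymp R_k^{1-\theta}U_k^{-r}$. The first two coordinates of $x_k$ are $O(R_k^{1-\theta})$, so (ii) follows.
\end{proof}

The matrices in part (i) can be turned into exact Hessians without losing convexity.

\begin{cor}\label{cor:exact}
Let $\theta\in[\frac12,1)$ and $\mathcal E(t)=o(t)$, and let $\vp$ be the indicator function of $[-1,1]^2$. There is a convex $\tilde f\in C^1(\R^2)\cap C^2(\R^2\setminus\{0\})$ such that $\psi=\tilde f+\vp$ satisfies Assumption~\ref{ass:basic} and has the {\L}ojasiewicz property with exponent $\theta$ at its unique minimizer $0$. For a suitable $z_1$, Algorithm 1 with $B_k=\nabla^2\tilde f(x_k)$ satisfies \eqref{eq:attained}.
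\end{cor}
\begin{proof}
Take the planar run of Theorem~\ref{thm:lower}(i). Its iterates are distinct, because $f$ decreases strictly. For a slow step $s$, this follows from $-\ip gs\gtrsim\chi\|s\|$ and $\|s\|\lesssim\chi/T$ with $T$ large. The set $Z$ of all iterates and trial points accumulates only at $0$. So there are disjoint closed discs in $(0,1)^2$, with centers $z_k$ and arbitrarily small radii $r_k$, that meet $Z$ only in their centers.

Put $A_k:=\nabla^2f(z_k)\succ0$. Let $\tilde f=f$ outside the discs, and on the $k$-th disc let
\[
\tilde f(x):=f(x)+\tfrac12\zeta_k(\|x-z_k\|)\ip{x-z_k}{(B_k-A_k)(x-z_k)} .
\]
Here $\zeta_k$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes on $[r_k/2,\infty)$. Choosing $\zeta_k(t)$ as a slowly varying function of $\ln t$ makes $|t\zeta_k'|+|t^2\zeta_k''|$ as small as we wish. On the disc, $\nabla^2\tilde f$ is then arbitrarily close to $(1-\zeta_k)A_k+\zeta_kB_k$. Thus it is positive definite and bounded uniformly in $k$.

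On the disc we also have $|\tilde f-f|\lesssim r_k^2$ and $\|\nabla\tilde f-\nabla f\|\lesssim r_k$. For small radii, this gives $\tilde f\asymp f$ and $\|\nabla\tilde f\|\asymp\|\nabla f\|$. The stated properties of $\tilde f$ follow. Values and gradients on $Z$ are unchanged and $\nabla^2\tilde f(z_k)=B_k$, so the run is the same.
\end{proof}

\section{Local Convergence With Exact Hessians}\label{sec:smooth}

The Hessian in Corollary~\ref{cor:exact} is discontinuous at the solution. We now show that local smoothness improves the rate, but need not make it linear.

\subsection{A Threshold for Linear Convergence}

\begin{assumption}\label{ass:smooth}
Let $\Fnor(\bar z)=0$ and $\bar x=\prox(\bar z)$. We consider the following conditions.
\begin{itemize}
\item[\rm(S.1)] The point $\bar x$ is a local minimizer at which $\psi$ has the {\L}ojasiewicz property with exponent $\frac12$.
\item[\rm(S.2)] The function $f$ has a Lipschitz Hessian near $\bar x$, the map $\prox$ has a Lipschitz Jacobian near $\bar z$, and $B_k=\nabla^2f(x_k)$ whenever $z_k$ is near $\bar z$.
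\item[\rm(S.3)] Either $\vp$ vanishes near $\bar x$, or $\tau_0\le2/(\lambda^2L^2+2)$.
\end{itemize}
\end{assumption}

The minimizer need not be isolated. For box constraints and for the $\ell_1$ and group Lasso penalties, the condition on $\prox$ holds under strict complementarity. The next lemma shows that the obstruction used in the slow steps of Section~\ref{sec:lower} cannot occur here.

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{ass:smooth} hold and let $C_0>0$. There are $c_0>0$ and a neighborhood of $\bar z$ with the following property. If $z_k$ lies in this neighborhood and $\|e_k\|\le C_0\chi_k^{2/3}$, then for all $\alpha\le c_0$,
\[
H(\tau(\alpha),z_k+s_k(\alpha))-H(\tau(\alpha),z_k)\le-\Big(\frac{\sigma\lambda\tau(\alpha)}2+c_0\Big)\alpha\chi_k^2 .
\]
\end{lemma}
\begin{proof}
We drop the index $k$ and set $S:=DM$ and $\Psi:=\psi\circ\prox$. Write $\vp\circ\prox$ as the Moreau envelope minus $\|z-\prox(z)\|^2/(2\lambda)$. Differentiation gives $\nabla\Psi(z)=DF$, as observed in \cite{OM25}. By (S.2),
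\begin{equation}\label{eq:taylor}
\begin{aligned}
\Psi(z+s)&=\Psi(z)+\ip{DF}s+\tfrac12\ip s{Ss}+O(\chi\|s\|^2+\|s\|^3),\\
\Fnor(z+s)&=F+Ms+O(\|s\|^2).
\end{aligned}
\end{equation}

\emph{Curvature.} By (S.1), $\Psi(z\pm s)\ge\psi(\bar x)\ge\Psi(z)-C\chi^2$ for small $s$. Adding the expansions for $s$ and $-s$ with $\|s\|=\chi^{2/3}$ gives $S\succeq-C\chi^{2/3}I$. Consider the symmetric matrix
\[
N:=I/\lambda-D^{1/2}(I/\lambda-B)D^{1/2}.
\]
It satisfies $D^{1/2}M=ND^{1/2}$ and $S=D^{1/2}ND^{1/2}$. Suppose $Ny=-\xi y$ with $\xi>0$ and $\|y\|=1$. Then $y=D^{1/2}y'$ for the bounded vector $y'=(I/\lambda-B)D^{1/2}y/(\xi+1/\lambda)$, and $-\xi=\ip{y'}{Sy'}$. Hence $N\succeq-C\chi^{2/3}I$.

\emph{The direction $e$.} We claim that there is $E\ge0$ such that, with $\Theta:=\chi+\sqrt E$,
\begin{equation}\label{eq:eb}
\ip{DF}e\le-E/\lambda+C\chi\Theta,\qquad \|Me\|\lesssim\Theta,\qquad \ip e{Se}\lesssim\Theta^2 .
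\end{equation}
If the test fails or $h=-DF$, then $\|e\|\lesssim\chi$ and we take $E=0$. Otherwise $h$ is a CG iterate. Put $y:=D^{1/2}h$ and $E:=\ip y{Ny}$, so that $E=-\ip{DF}h\ge0$ by \eqref{eq:cg}. Since $N+C\chi^{2/3}I$ is bounded and positive semidefinite,
\[
\|Ny\|^2\lesssim E+\chi^{2/3}\|y\|^2 .
\]
From $D^{1/2}e=y/\lambda-Ny$ we get $\|y\|\lesssim\|e\|+\|Ny\|$. For small $\chi$, these two estimates yield $\|Sh\|\le\|Ny\|\lesssim\Theta$. Now \eqref{eq:eb} follows from the identities
\begin{gather*}
\ip{DF}e=-E/\lambda-\ip F{Sh},\qquad Me=(I/\lambda-M)Mh=(I/\lambda-B)Sh,\\
\ip e{Se}=E/\lambda^2-2\|Ny\|^2/\lambda+\ip{Ny}{N^2y}.
\end{gather*}

\emph{Descent.} For $s=s(\alpha)$ we have $\|s\|\lesssim\alpha\chi^{2/3}$. The remainders in \eqref{eq:taylor} are thus $O(\alpha^2\chi^2)$ and $O(\alpha^2\chi)$, respectively. With $\tau=\tau(\alpha)$, \eqref{eq:eb} gives
\[
H(\tau,z+s)-H(\tau,z)\le-\alpha\lambda\ip F{(D+\tau\lambda M)F}+\alpha^2\big[-E+C\chi\Theta+C\alpha^2\Theta^2\big].
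\]
For small $\alpha$, the bracket is at most $C\chi^2$ by Young's inequality. It remains to show that
\[
\ip F{(D+\tau\lambda M)F}=(1-\tau)\ip F{DF}+\tau\chi^2+\tau\lambda\ip F{BDF}\ge\tau\chi^2/2 .
\]
If $\vp$ vanishes near $\bar x$, this follows from $D=I$ and $B=S\succeq-C\chi^{2/3}I$. In the other case of (S.3), differentiating $\nabla f\circ\prox$ and using (A.1) gives $\|BDF\|\le L\|DF\|$. Then
\[
\tau\lambda|\ip F{BDF}|\le\frac\tau2\chi^2+\frac{\tau\lambda^2L^2}2\|DF\|^2\le\frac\tau2\chi^2+(1-\tau)\ip F{DF}.
\]
Since $\sigma<1$ and $\tau\ge\tau_{\min}$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:smooth}
Let $q\le\frac13$. Let Algorithm 1, with any tolerances, generate an infinite sequence with an accumulation point $\bar z$ at which Assumption~\ref{ass:smooth} holds.
\begin{itemize}
\item[\rm(i)] If $q\le p/(1+p)$, then $\chi_k\to0$ and $z_k\to\bar z$ r-linearly.
\item[\rm(ii)] If $q>p/(1+p)$, then $\chi_k=O(k^{-1-1/\kappa}\ln^{-2}k)$.
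\end{itemize}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:zom} and Remark~\ref{rem:min}, we have $z_k\to\bar z$ and $\omega_k\to0$. The test \eqref{eq:test} gives $\|e_k\|\lesssim\omega_k^{-q}\chi_k\lesssim\chi_k^{2/3}$. Lemma~\ref{lem:smooth} and Lemma~\ref{lem:nu}(i), with $T=\omega_k^{-q}$, show that $\alpha_k\gtrsim\min\{1,\omega_k^\kappa\}$ for large $k$. Moreover, $\chi_k^2\asymp\Delta_k$.

In case (i), $\kappa\le0$ and so $\alpha_k\gtrsim1$. By \eqref{eq:basic}, $\Delta_k$ decays geometrically. The same is then true of $\chi_k$ and of $\|z_{k+1}-z_k\|\lesssim\chi_k^{2/3}$. In case (ii), apply Lemma~\ref{lem:rec} with $\varrho=\kappa$ and $\theta=\frac12$.
\end{proof}

\subsection{Sublinear Convergence on a Quartic Polynomial}

For $\mu>0$, consider
\begin{equation}\label{eq:quartic}
f(u,y,v):=\frac{1+v^2}2\,u^2+\frac{1+\mu}2\Big(y+\frac{v^2}2\Big)^2,\qquad \vp:=\text{indicator function of }[-2,2]^3 .
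\end{equation}
The first summand is of the type used in \cite{RB23a} to exhibit long Newton steps. The second bends the solution set and creates a small Hessian eigenvalue, whose decay along the run is tuned by $\mu$. The Polyak--{\L}ojasiewicz inequality $f\le\frac12\|\nabla f\|^2$ holds on all of $\R^3$. With exact Hessians, Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold at every minimizer in the interior of the box.

\begin{thm}\label{thm:quartic}
Let $p/(1+p)<q\le\frac13$ and $\mathcal E(t)=o(t^2)$, and choose $\mu$ in the nonempty interval
\[
\frac p{1+p}<\mu<\frac q{1+\kappa}.
\]
Apply Algorithm 1 with $B_k=\nabla^2f(x_k)$ to \eqref{eq:quartic}. For all $z_1$ in a nonempty open set, every $B_k$ is positive definite, every Newton system is solved exactly, and every test \eqref{eq:test} is passed. The iterates converge to a global minimizer, and
\[
\chi_k\asymp\big(k^{1+p}\ln^{-2p}(k+1)\big)^{-\frac1{\mu(1+p)-p}},
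\]
with constants that may depend on $z_1$.
\end{thm}

As $\mu$ ranges over its interval, the exponent $(1+p)/(\mu(1+p)-p)$ ranges over $(1+1/\kappa,\infty)$. So both the threshold and the exponent in Theorem~\ref{thm:smooth} are optimal.

\begin{proof}
We have $1+\kappa=(1+p)(1+q)/(1+2p)$, so the interval is nonempty exactly when $\kappa>0$. Note that $\mu<q\le\frac13$. Put
\[
a:=1+\mu,\qquad b:=1+v^2,\qquad w:=y+v^2/2,\qquad \mathbf n:=(0,1,v).
\]
We use $(u,w,v)$ as coordinates and work in the region
\[
\mathcal G:=\{0<u\le u_*,\ |v-1|\le\delta,\ \tfrac12\le w/u^a\le2\}.
\]
We first fix $\delta$ small, so that Lemma~\ref{lem:smooth} at $\bar z=(0,-\frac12,1)$ covers $\mathcal G$ for small $u_*$. We then decrease $u_*$ as needed. Implied constants do not depend on $u_*$ or $z_1$, and $o(1)$ refers to $u_*\to0$. On $\mathcal G$, we have $u^2=o(w)$ and $w=o(u)$.

\smallskip
\emph{Step 1: The Newton direction.} The gradient is $g=bu\,\mathbf e_1+aw\,\mathbf n+vu^2\mathbf e_3$, so $\chi=\|g\|\asymp u$. The Hessian $B$ has the quadratic form
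\[
\ip h{Bh}=b\Big(h_u+\frac{2uv}bh_v\Big)^2+a\ip{\mathbf n}h^2+\Gamma h_v^2,\qquad \Gamma:=aw+u^2-\frac{4u^2v^2}b\asymp w .
\]
Thus $B\succ0$. Since $B$ is bounded and $\det B=ab\Gamma$, its smallest eigenvalue is $\gtrsim w$. The solution of $Bh=-g$ is given by
\[
h_v=\frac{vu^2}\Gamma,\qquad h_u=-u\Big(1+\frac{2vh_v}b\Big),\qquad \ip{\mathbf n}h=-w .
\]
In particular, $\|h\|\asymp u^{1-\mu}\lesssim\chi^{2/3}$.

\smallskip
\emph{Step 2: CG returns $h$.} We have $B=b\,\mathbf e_1\mathbf e_1^\top+a\,\mathbf n\mathbf n^\top+O(u)$ and $\|\mathbf n\|^2=b$. Hence
\[
g=bu(\mathbf e_1+o(1)),\qquad Bg-bg=\mu abw\,\mathbf n+O(u^2)=\mu abw(\mathbf n+o(1)).
\]
So $\mathrm{span}\{g,Bg\}$ approaches $\mathrm{span}\{\mathbf e_1,\mathbf n\}$. Since $b$ is close to $2$, we get $\ip{h'}{Bh'}\ge\|h'\|^2$ on this Krylov space. By \eqref{eq:cg}, the CG iterates $h'$ after zero, one, and two steps satisfy $\|h'\|\le\chi$. Their residuals obey
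\[
\|B(h'-h)\|\gtrsim wu^{1-\mu}\asymp\chi^2
\]
and therefore exceed the tolerance. The third CG step returns $h$.

\smallskip
\emph{Step 3: The stepsize.} Suppose that, for a sufficiently small constant $c_2$,
\begin{equation}\label{eq:ind}
z_k\in\mathcal G\qquad\text{and}\qquad K_ku_k^{1-\mu/q}\le c_2 ,
\end{equation}
where $u_k$ is the first coordinate of $z_k$. Then $\omega_k\le1$ and $\omega_k^q\|h/\lambda+g\|\lesssim c_2^q\chi$, so \eqref{eq:test} is passed. By \eqref{eq:path}, the trial point for any $\alpha\in(0,1]$ lies in the interior of the box and has coordinates
\begin{equation}\label{eq:dyn}
\begin{aligned}
u^+&=u[1-\alpha\lambda b+O(\alpha^2)],\qquad v^+=v+O(\alpha w+\alpha^2u^{1-\mu}),\\
w^+&=w+\ip{\mathbf n}{s_k(\alpha)}+\tfrac12(v^+-v)^2=w[1-\alpha\lambda ab+O(\alpha^2+\alpha u^{1-\mu})].
\end{aligned}
\end{equation}
The last equality uses $\ip{\mathbf n}g=abw+v^2u^2$ and $u^{2-2\mu}\lesssim w$, which holds since $\mu\le\frac13$.

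Inside the box, $H(\tau,\cdot)$ is a polynomial in $(u,w,v)$ that vanishes to second order on $\{u=w=0\}$. By \eqref{eq:dyn}, it changes by $O(\alpha\chi^2)$. So an accepted stepsize satisfies $\nu(\alpha)V_\alpha^2\lesssim\alpha^2\chi^2$. We apply Lemma~\ref{lem:nu} with $T=u^{-\mu}$. Part (ii) and \eqref{eq:path} give $\alpha_k\lesssim\bar\alpha$. Part (i) and Lemma~\ref{lem:smooth} give $\alpha_k\gtrsim\min\{1,\bar\alpha\}$. Evaluating $\bar\alpha$, which is $o(1)$, we conclude that
\begin{equation}\label{eq:alpha}
\alpha_k\asymp u_k^\beta K_k^{-p/(1+2p)}\lesssim u_k^\beta,\qquad \beta:=\frac{\mu(1+p)-p}{1+2p}>0 .
\end{equation}

\emph{Step 4: Induction.} Let $z_1$ belong to the open set
\[
\{0<u<u_*,\ |v-1|<\delta/2,\ \tfrac34<w/u^a<\tfrac43\}.
\]
Then \eqref{eq:ind} holds for $k=1$. Suppose it holds at all iterations $i<k$. By \eqref{eq:dyn} and \eqref{eq:alpha}, we have $u_{i+1}\asymp u_i$ and $u_i-u_{i+1}\asymp\alpha_iu_i$. For each fixed $s>0$, this gives $\alpha_iu_i^s\lesssim u_i^s-u_{i+1}^s$. Hence
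\[
\sum_{i<k}(\alpha_i^2+\alpha_iu_i^{1-\mu})\lesssim u_*^\beta+u_*^{1-\mu}.
\]
By \eqref{eq:dyn}, this sum bounds the total variation of $v$ up to a constant. It also bounds that of $\ln(w/u^a)$, because the terms $\alpha\lambda ab$ cancel. Thus $z_k\in\mathcal G$ if $u_*$ is small.

Next, $u_{i+1}^{-\beta}-u_i^{-\beta}\asymp\alpha_iu_i^{-\beta}\asymp K_i^{-p/(1+2p)}$. Summation yields
\begin{equation}\label{eq:uk}
u_k\asymp\min\Big\{u_1,\ \big(k^{1+p}\ln^{-2p}(k+1)\big)^{-\frac1{\mu(1+p)-p}}\Big\}.
\end{equation}
The condition $\mu<q/(1+\kappa)$ is equivalent to
\[
\Big(1-\frac\mu q\Big)\frac{1+p}{\mu(1+p)-p}>1 .
\]
Therefore \eqref{eq:uk} bounds $K_ku_k^{1-\mu/q}$ by a quantity that tends to $0$ as $u_*\to0$, uniformly in $k$. This proves \eqref{eq:ind} at iteration $k$ and completes the induction.

It follows that $u$ and $w$ tend to $0$ and that $v$ converges. The rate follows from \eqref{eq:uk} and $\chi_k\asymp u_k$.
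\end{proof}

\begin{remark}
The condition $\mathcal E(t)=o(t^2)$ covers exact solves and the tolerance $\chi_k^{2.5}$ used in several experiments of \cite{ZOM26}. It does not cover the tolerance $\chi_k^{1.4}$, which is the default for the exact-Hessian variant there. For smooth problems and tolerances $\chi_k^{1+s}$ with $s\in(0,1)$, the trust region analysis in \cite{RB23b} shows that CG stops before it reacts to the small eigenvalues. Theorem~\ref{thm:lower}(i) and Corollary~\ref{cor:exact} apply to all of these rules.
\end{remark}

\section{Conclusion and Future Work}\label{sec:end}

The {\L}ojasiewicz rates of LSSSN can be improved to those of Theorem~\ref{thm:upper} and no further. For general Hessian approximations, the worst-case rates of the objective gap and of the best residual depend on $q$ but not on $p$. The rate of the iterates depends on $p$ as well when $q>p/(1+p)$. Under Assumption~\ref{ass:smooth} and for $q\le\frac13$, the same inequality marks the loss of linear convergence with exact Hessians.

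All our examples rely on long backtracking along the second-order path, which suggests a safeguard. If $e_k$ is set to zero after a fixed number of rejected trials, the proof of Lemma~\ref{lem:step} gives $\alpha_k\gtrsim1$. Along a convergent run, \eqref{eq:basic} then yields the classical rates for $\Delta_k$, while the full Newton step is still tried first.

Several cases remain open. We have no matching upper bound for the iterates when $\theta(1+r)\ge1$; for $p=q=0.2$, this means $\theta\ge\frac{35}{41}$. Section~\ref{sec:smooth} does not cover $q>\frac13$ or $\theta>\frac12$. Finally, we do not know whether BFGS or L-BFGS updates can produce the slow runs of Section~\ref{sec:lower}.

\end{document}
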